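# The complexity of single-source capacitated facility location with closest assignments on graphs of bounded treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

In the single-source capacitated facility location problem with closest assignments (SSCFLPCA), every customer must be served by a closest open facility and no facility may be overloaded. For instances with distinct assignment costs, Büsing, Gersing and Wrede gave a pseudo-polynomial algorithm on stars and asked whether it extends to trees. For such instances, we give a pseudo-polynomial algorithm on every graph class of bounded treewidth and a fully polynomial approximation scheme on trees.

Our main result is a nearly tight trade-off between running time and approximation ratio, again for distinct assignment costs. Let $s$ be the input length and $0\le\alpha\le1$. On graphs of bounded treewidth, ratio $2^{\log^\alpha s}$ is achievable in time $s^{O(\log^{1-\alpha}s)}$, and ratio $1+\varepsilon$ in time $s^{O(\log s/\varepsilon)}$, without violating any capacity. Conversely, for all $\alpha,\beta\ge0$ with $\alpha+\beta<1$, there is a constant treewidth at which ratio $2^{\log^\alpha s}$ in time $s^{O(\log^\beta s)}$ would refute the Exponential Time Hypothesis. Unless FPT = W[1], no polynomial-time constant-factor approximation exists at treewidth 11. Finally, instances with unit demands are polynomially solvable on graphs of bounded treewidth, even with ties and lower bounds.

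**Keywords:** facility location, capacities, closest assignments, treewidth, approximation

## 1 Introduction

Capacitated facility location models usually let a planner decide where each customer is served. In many applications, customers simply visit their closest open facility. The planner can then prevent an overload only through the choice of open sites. This leads to the *single-source capacitated facility location problem with closest assignments* (SSCFLPCA).

Büsing, Gersing and Wrede (2024) study this problem when assignment costs are distances in a graph. They show that, if no customer is equally far from two sites, the problem is NP-hard on stars and can be solved there in pseudo-polynomial time (their Theorems 3 and 4). They leave open what happens on general trees.

We answer this question for all graphs of bounded treewidth. We then ask how well the problem can be approximated when capacities are too large for a pseudo-polynomial algorithm. Let $n$ be the number of nodes, $w$ the treewidth, $Q$ the largest capacity and $s$ the input length. Our contributions are the following; the first four assume distinct assignment costs.

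1. An optimal solution can be computed in time $(nQ)^{O(w)}s^{O(1)}$. The exponent $O(w)$ is optimal under the Exponential Time Hypothesis (ETH). Unless P = NP, no minor-closed class of unbounded treewidth admits an algorithm polynomial in $s$ and $Q$.
2. There is a fully polynomial approximation scheme (FPTAS) on trees. Unless P = NP, there is none at treewidth two.
3. For every integer $k\ge1$, ratio $n^{O(w/k)}$ is achievable in time $s^{O(wk)}$ with all capacities respected. This gives a quasi-polynomial approximation scheme for bounded treewidth.
4. This trade-off is nearly tight. If $\alpha,\beta\ge0$ and $\alpha+\beta<1$, then ETH excludes ratio $2^{\log^\alpha s}$ in time $s^{O(\log^\beta s)}$ at some constant treewidth. At treewidth 11, ratio $2^{\log^{0.41}s}$ in polynomial time would imply FPT = W[1].
5. With unit demands, an optimal solution can be computed in time $n^{O(w)}s^{O(1)}$, even with ties and lower bounds on the served demand.

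Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 contains the hardness results and Section 5 the algorithms for distinct assignment costs. Section 6 treats unit demands, and Section 7 concludes.

## 2 Related work

Preference constraints in facility location go back to Hanjoul and Peeters (1987). Without capacities, closest assignments impose no restriction, and the problem is polynomially solvable on trees (Mirchandani and Francis, 1990). With capacities, Büsing, Gersing and Wrede (2022) give polynomial algorithms for paths and cycles. Their 2024 paper, which adds stars, is the closest earlier work; we cite its version of December 2024. We are not aware of earlier pseudo-polynomial algorithms or approximation schemes for the SSCFLPCA on general trees.

For general preferences, Büsing, Leitner and Wrede (2024) derive valid inequalities, and Büsing, Engelhardt and Wrede (2025) develop a branch-and-bound algorithm for the strict case. Domínguez and Jaime-Alcántara (2025) study a different model, in which full facilities may turn customers away. Tsidulko (2026) gives a pseudo-polynomial algorithm on graphs of bounded treewidth for splittable demands and soft capacities, without preference constraints.

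Several of our tools are known.

- Opening a facility never increases the load of another one. This observation underlies Theorem 1 of Büsing, Gersing and Wrede (2024).
- Recording the closest facility of each separator node is standard; compare the Voronoi separators of Marx and Pilipczuk (2015).
- Lampis (2014) uses geometric rounding on shallow tree decompositions to solve capacitated problems with a small capacity violation.
- Enforcing an equation by two complementary inequalities is familiar from two-dimensional knapsack (Kulik and Shachnai, 2010).
- Gap amplification by self-composition of monotone circuits appears in Alekhnovich and Razborov (2008), and Marx (2013) creates gaps with Reed–Solomon codes.

The two steps specific to this paper are a recursive code that is checked through distances in a graph of constant treewidth (Lemmas 1 and 2), and a repair step that removes the capacity violations caused by rounding (Lemmas 5 and 6).

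## 3 Problem definition and notation

We are given a connected graph $G=(V,E)$ with $n\ge2$ nodes and edge lengths $\operatorname{len}(e)$. Each node $v$ is a customer with demand $d_v$ and a potential facility with capacity $Q_v$ and opening cost $f_v$. All numbers are non-negative integers encoded in binary. The assignment cost $c_{vj}$ is the distance between $v$ and $j$.

**Definition 1.** *A feasible solution of the SSCFLPCA consists of a non-empty set $F\subseteq V$ and an assignment $\Lambda:V\to F$ such that*

1. *$c_{v\Lambda(v)}\le c_{vj}$ for all $v\in V$ and $j\in F$,*
2. *$\sum_{v\in\Lambda^{-1}(j)}d_v\le Q_j$ for all $j\in F$.*

*The goal is to minimise $\sum_{j\in F}f_j+\sum_{v\in V}c_{v\Lambda(v)}$.*

We write OPT for the optimal value, which is $\infty$ for infeasible instances, and put $Q=\max\{1,\max_vQ_v\}$. An algorithm has *ratio* $\rho$ if it returns a feasible solution of cost at most $\rho\cdot\mathrm{OPT}$ whenever the instance is feasible. Algorithms are deterministic and logarithms are binary. We refer to Cygan et al. (2015) for treewidth, W[1] and ETH.

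The assignment costs are *distinct* if $c_{vj}\ne c_{vj'}$ for all $v$ and all $j\ne j'$. Every node $v$ then has a unique closest node $\Lambda_F(v)$ in a non-empty set $F$, and $v\in F$ holds exactly if $\Lambda_F(v)=v$. In this case we identify a solution with $F$.

Our reductions obtain distinct costs by the following *perturbation*. Number the edges $e_0,\dots,e_{|E|-1}$ and replace $\operatorname{len}(e_i)$ by $n2^{|E|}\operatorname{len}(e_i)+2^i$. Different edge sets then have different lengths, so assignment costs are distinct. Each distance is multiplied by $n2^{|E|}$ and increased by less than $2^{|E|}$. In particular, strict inequalities between distances are preserved.

## 4 Hardness of the SSCFLPCA with distinct assignment costs

In this section, we prove our lower bounds. The main one is the following.

**Theorem 1.** *Let $r\ge3$ be an integer and $\delta=\log\frac r{r-1}$. Consider the SSCFLPCA with distinct assignment costs on graphs of treewidth at most $2r+5$, and let $\alpha,\beta\ge0$ be constants.*

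1. *If $\alpha<1-\delta$, no polynomial-time algorithm has ratio $2^{O(\log^\alpha s)}$, unless FPT = W[1].*
2. *If $\alpha+\beta<1-\delta$, no algorithm with running time $s^{O(\log^\beta s)}$ has ratio $2^{O(\log^\alpha s)}$, unless ETH fails.*

For $r=3$, the treewidth is at most 11 and $1-\delta>0.41$. As $r$ grows, $\delta$ tends to zero. We first introduce an auxiliary problem, then construct a gadget for it, and finally prove the theorem.

### Networks

**Definition 2.** *A* network *consists of gates, ports and tests.*

- *Every gate $p$ has a level in $\mathbb N_0$ and a tolerance $\tau_p\in\mathbb N_0$. One gate is the root, and some gates are marked as paid.*
- *Every port $z$ has a set of gates as its suppliers. Each supplier $p$ has a rank $\operatorname{rk}(p,z)\in\mathbb N_0$.*
- *Every test $u$ has a gate as its owner, a port $z(u)$, a threshold $\theta_u\in\mathbb N_0$ and a positive integer weight. All suppliers of $z(u)$ have a greater level than the owner.*

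*A set $A$ of gates* passes *$u$ if it contains a supplier of $z(u)$ of rank at most $\theta_u$. It is* valid *if it contains the root and, for every $p\in A$, the tests owned by $p$ that $A$ does not pass have total weight at most $\tau_p$.*

Let $\operatorname{opt}(\mathcal N)$ be the least number of paid gates in a valid set of a network $\mathcal N$, or $\infty$ if there is no valid set. The *graph* of $\mathcal N$ joins every port to its suppliers, and every test to its port and its owner. All networks to which we apply the next lemma have connected graphs.

**Lemma 1.** *Given a network $\mathcal N$ with a connected graph, one can construct in polynomial time an SSCFLPCA instance with distinct assignment costs and a number $K>0$ such that*

$$K\cdot\operatorname{opt}(\mathcal N)\le \mathrm{OPT}\le K\cdot\left(\operatorname{opt}(\mathcal N)+\tfrac12\right).$$

*Its graph is the graph of $\mathcal N$ with added pendant nodes. If all weights are one, all tolerances are zero and the number of levels is constant, then $Q$ is polynomial in the size of $\mathcal N$.*

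*Proof.* Attach a pendant *reserve* node to every test. Let $M$ be an integer greater than all ranks and thresholds, and use the following lengths, followed by the perturbation.

| Edge | Length |
|---|---|
| port $z$ to supplier $p$ | $3M+3\operatorname{rk}(p,z)$ |
| test $u$ to $z(u)$ | $3M$ |
| test $u$ to its owner | $6M+3\theta_u+1$ |
| test $u$ to its reserve | $6M+3\theta_u+2$ |

Before the perturbation, a non-trivial path from a test $u$ of length less than $9M$ is either a single edge or consists of two edges through $z(u)$. Hence the preference list of $u$ begins with:

1. $u$ itself, followed by $z(u)$;
2. the other tests at $z(u)$ and the suppliers of rank at most $\theta_u$, in some order;
3. the owner of $u$, followed by the reserve of $u$.

We define demands level by level. Let $\kappa_i$ be one plus the total demand of all tests whose owners have level less than $i$. A test whose owner has level $i$ gets $\kappa_i$ times its weight as demand. A gate $p$ of level $i$ gets capacity $\kappa_i\tau_p+\kappa_i-1$. The capacity of a reserve is the demand of its test, and ports and tests have capacity zero.

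Let $\Delta$ be one plus the largest of these capacities. Give the root demand $\Delta$ and increase its capacity by $\Delta$. All remaining demands are zero. Paid gates have opening cost $K$, which is one plus $2n$ times the total edge length. All other opening costs are zero. The total assignment cost of any solution is thus at most $K/2$.

From one level to the next, $\kappa_i$ grows by a factor of at most one plus the total weight of all tests. This proves the claims on the construction time and on $Q$.

Let $F$ be feasible. No test is open, since it would have to serve itself. No port $z(u)$ is open, since it would have to serve $u$. The root is open, since no other facility can serve demand $\Delta$. An open gate $p$ of level $i$ serves all of its tests that the open gates do not pass. Their total demand is a multiple of $\kappa_i$ below $\kappa_i(\tau_p+1)$, so their total weight is at most $\tau_p$. The open gates therefore form a valid set, which proves the lower bound.

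Conversely, let $A$ be valid, and open $A$ and all reserves. A passed test is served by a supplier of its port. Any other test is served by its owner if the owner is open, and by its reserve otherwise. A gate $p\in A$ of level $i$ thus receives demand at most $\kappa_i\tau_p$ from its own tests and at most $\kappa_i-1$ from all other tests. The solution is feasible, which proves the upper bound. □

From now on, weights are one and tolerances are zero unless stated otherwise. A *link* from $p$ to $p'$ is a test owned by $p$, with threshold zero, at a new port whose only supplier is $p'$, with rank zero. It is passed exactly if $p'\in A$.

### Selectors and blocks

A *selector* consists of $N$ gates $0,\dots,N-1$, called *options*, and two ports. Option $a$ supplies the first port with rank $a$ and the second with rank $N-1-a$. A gate *asks the selector for $x$* by owning a test with threshold $x$ at the first port and a test with threshold $N-1-x$ at the second. A set passes both tests exactly if it contains options $a,a'$ with $a\le x\le a'$. In particular, a single option $a$ answers only the request for $a$.

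We now build a gadget in which choosing two options is noticeably more expensive than choosing one. Fix $r\ge3$ and put $N_i=r^2\,2^{2^i}$, so that $N_i=(N_{i-1}/r)^2$.

A *block of height 0* is a selector with $N_0$ options, called *base options*. A *block of height $i\ge1$* consists of a top selector with $N_i$ options and $r$ disjoint sub-blocks of height $i-1$, numbered $0,\dots,r-1$. Write each top option as $a=x+yN_{i-1}/r$ with $0\le x,y<N_{i-1}/r$. Option $a$ asks the top selector of sub-block $j$ for

$$\varphi_j(a)=x+jy<N_{i-1}.$$

Two distinct options have the same value $\varphi_j$ for at most one $j$, since two such values determine $x$ and $y$.

Call a set of gates of a block *consistent* if it passes all of these tests that its members own.

**Lemma 2.** *Consider a block of height $i$.*

1. *Every top option lies in a consistent set with exactly one option per selector, and hence with $r^i$ base options.*
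2. *A consistent set with at least one top option contains at least $r^i$ base options. With at least two top options, it contains at least $r^i+(r-1)^i$ base options.*

*Proof.* Both claims are clear for $i=0$, and we proceed by induction. For the first claim, extend option $a$ by consistent sets for the options $\varphi_j(a)$ of the sub-blocks.

For the second claim, one top option forces a top option in each of the $r$ sub-blocks. Two top options ask at least $r-1$ sub-blocks for two different values. Each of these sub-blocks must contain two top options. The number of base options is then at least $r\cdot r^{i-1}+(r-1)(r-1)^{i-1}$. □

### Amplifying the gap

In the *list sum problem*, we are given $k$ non-empty lists of non-negative integers and a target $T\in\mathbb N_0$. The question is whether one entry can be chosen from each list so that the chosen entries sum to $T$. In the following, hidden constants may depend on $r$.

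**Proposition 1.** *Let $m=2^h$ be sufficiently large. Consider a list sum instance with $k\le m$ lists, each with at most $2^m$ entries, whose numbers have $2^{O(m)}$ bits. In time $2^{O(m)}$, one can construct an SSCFLPCA instance with distinct assignment costs and treewidth at most $2r+5$, and a number $y>0$, such that*

- *$\mathrm{OPT}\le y$ if the answer is yes;*
- *$\mathrm{OPT}\ge 2^{g-1}y$ if the answer is no, where $g=\Omega\big(m^{1-\delta}/(k\log m)\big)$.*

*Proof.* Repeat entries until each list has $N_h=r^22^m$ entries. Denote entry $a$ of list $i$ by $v_{ia}$, and put $\Gamma=1+T+2\max v_{ia}$.

**Construction.** Network $\mathcal N_0$ is a single paid gate. Network $\mathcal N_t$ has an unpaid root $R$, two unpaid gates $R^+,R^-$ and $k$ blocks of height $h$ with unpaid options. They are connected as follows.

- The root has links to $R^+$ and $R^-$. For each of the $k$ blocks, it also owns a test with threshold $N_h-1$ at the first port of the top selector. This test is passed exactly if some top option is chosen.
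- Gate $R^\pm$ has a link of weight $\Gamma\pm v_{ia}$ to top option $a$ of block $i$, for all $i$ and $a$. Its tolerance is the total weight of these links minus $(k\Gamma\pm T)$. This is non-negative, as there are at least $4k$ links of weight at least $\Gamma/2$.
- Every base option has a link to the root of its own copy of $\mathcal N_{t-1}$.

Levels increase from $R$ to $R^\pm$, then down the blocks, and then into the copies.

A valid set $A$ contains $R^+$, $R^-$ and a top option of each block. The tolerances of $R^\pm$ require precisely that its top options $(i,a)$ satisfy

$$\sum(\Gamma+v_{ia})\ge k\Gamma+T\qquad\text{and}\qquad\sum(\Gamma-v_{ia})\ge k\Gamma-T.\tag{1}$$

If there is exactly one top option per block, then (1) is equivalent to $\sum v_{ia}=T$.

**Gap.** In a yes-instance, choose the top options of a solution and extend them by Lemma 2. Add an optimal valid set in the copy of each chosen base option. This shows

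$$\operatorname{opt}(\mathcal N_t)\le kr^h\operatorname{opt}(\mathcal N_{t-1}).$$

In a no-instance, a valid set has two top options in some block. Its restriction to the copy of each chosen base option is valid for that copy. Lemma 2 gives

$$\operatorname{opt}(\mathcal N_t)\ge\big(kr^h+(r-1)^h\big)\operatorname{opt}(\mathcal N_{t-1})=kr^h\left(1+\frac{m^{-\delta}}k\right)\operatorname{opt}(\mathcal N_{t-1}).$$

The $k$ blocks have $b=2r^2kr^h=m^{O(1)}$ base options in total. Put $L=\lfloor m/\log b\rfloor=\Omega(m/\log m)$, apply Lemma 1 to $\mathcal N_L$, and set $y=2K(kr^h)^L$. Since $1+x\ge2^x$ on $[0,1]$, the two claimed bounds hold with $g=Lm^{-\delta}/k$.

**Size.** Network $\mathcal N_L$ consists of at most $1+b+\dots+b^L\le2^{m+1}$ nested copies. Each contributes $O(b2^m)$ nodes of its own. The construction therefore takes time $2^{O(m)}$.

**Treewidth.** The copies are attached by bridges, so it suffices to consider $\mathcal N_t$ without its copies of $\mathcal N_{t-1}$. Adding pendant nodes and subdividing edges preserve any treewidth bound of at least two. We may thus delete the reserves and suppress the tests and the ports of links, which then have degree two.

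For each selector, form a bag containing $R,R^+,R^-$, its two ports and the at most $2r$ ports of the selectors directly below it. Arrange these bags like the selectors, below a common bag $\{R,R^+,R^-\}$. For each option, attach to the bag of its selector a copy of that bag extended by the option. This is a tree decomposition with bags of size at most $2r+6$. □

*Proof of Theorem 1.* The instances of Proposition 1 have length $s=2^{O(m)}$. An algorithm with ratio $2^{O(\log^\alpha s)}$ therefore decides the list sum instance whenever $g$ exceeds a sufficiently large constant multiple of $m^\alpha$.

For the first claim, we reduce from *perfect code*. Given a graph with $\nu$ nodes and a parameter $k\le\nu$, this problem asks for $k$ nodes whose closed neighbourhoods partition the node set. It is W[1]-hard (Downey and Fellows, 1995). Read the incidence vectors of the closed neighbourhoods as numbers in base $k+1$. Use $k$ copies of this list, and the all-ones number as target. As no carries occur, the list sum instance is equivalent.

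Put $\eta=(1-\delta-\alpha)/2$. Let $m$ be the least power of two that is at least $\log\nu$, $k^{1/\eta}$ and a sufficiently large constant. Then $k\le m^\eta$ and $g=\Omega(m^{\alpha+\eta}/\log m)$, which suffices. A polynomial-time algorithm would thus solve perfect code in time $2^{O(m)}=2^{O(k^{1/\eta})}\nu^{O(1)}$.

For the second claim, we reduce from *subset sum*. Under ETH, instances with $\nu$ numbers of $O(\nu)$ bits cannot be solved in time $2^{o(\nu)}$. This follows from the sparsification lemma (Impagliazzo et al., 2001) and the textbook reduction from 3-SAT.

Choose $\beta'$ with $\beta<\beta'<1-\delta-\alpha$, and let $m$ be the least power of two with $m^{1+\beta'}\ge\nu$. Split the numbers into $k=\lceil\nu/m\rceil\le\lceil m^{\beta'}\rceil$ groups of size at most $m$, and list the subset sums of each group. Then $g=\Omega(m^{1-\delta-\beta'}/\log m)$, which suffices for large $\nu$. The assumed algorithm would solve subset sum in time $2^{O(m^{1+\beta})}=2^{o(\nu)}$. □

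### Further lower bounds

The next theorem marks the limits of the exact algorithm and the FPTAS in Section 5.

**Theorem 2.** *The SSCFLPCA with distinct assignment costs*

1. *has no FPTAS on graphs of treewidth two, unless P = NP;*
2. *cannot be solved in time $\psi(w)(sQ)^{o(w)}$ for any computable function $\psi$, unless ETH fails;*
3. *is NP-hard on planar graphs, even if all demands are one and all capacities are $n$.*

*Proof.* For the first claim, consider positive integers $v_1,\dots,v_{2k}$ with sum $2T$. Deciding whether $k$ of them sum to $T$ is NP-complete (Garey and Johnson, 1979). Put $\Gamma=2T+1$. Take a root with links to gates $R^\pm$, and $2k$ paid gates. Gate $R^\pm$ has a link of weight $\Gamma\pm v_i$ to paid gate $i$, and tolerance $k\Gamma\pm T$.

The paid gates of a valid set are then constrained exactly as in (1). Adding both inequalities shows that at least $k$ paid gates are needed. Exactly $k$ suffice if and only if the answer is yes. The graph of the network is a subdivision of $K_{2,2k+1}$ and has treewidth two. By Lemma 1, any ratio below $(k+1)/(k+\frac12)$ decides the instance.

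For the second claim, consider a graph with $\nu$ nodes and at least one edge, and let $k\ge2$. Take $k$ selectors, each with one paid option per node. For all $i<i'$, introduce a port at which the root owns a test of threshold zero. For every ordered pair $(x,x')$ of adjacent nodes, this port has a supplier of rank zero that asks selector $i$ for $x$ and selector $i'$ for $x'$.

A valid set contains an option of each selector. One option per selector suffices exactly if there is a clique of size $k$. Deleting the root and the $2k$ selector ports leaves a forest, so $w\le2k+2$. The network has three levels, so $s$ and $Q$ are polynomial by Lemma 1. The claim follows because ETH excludes time $\psi(k)\nu^{o(k)}$ for the clique problem (Chen et al., 2006).

For the third claim, we reduce from dominating set on connected planar graphs (Garey and Johnson, 1979). Use edge lengths 2, opening costs 3, demands 1 and capacities $n$. Opening an undominated node lowers the cost, and a dominating set $F$ costs $2n+|F|$. Hence OPT equals $2n$ plus the domination number. Now apply the perturbation and multiply the opening costs by $n2^{|E|}$. The old optimum is the new optimum divided by $n2^{|E|}$ and rounded down. □

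## 5 SSCFLPCA with distinct assignment costs on graphs of bounded treewidth

Throughout this section, assignment costs are distinct. We first describe a dynamic program over partial solutions. Our three algorithms differ mainly in how they keep its tables small.

### Partial solutions

For $U\subseteq V$, let $\partial U$ be the set of nodes outside $U$ that have a neighbour in $U$. For a non-empty set $F\subseteq V$, define the load of $j$ on $U$ and the cost on $U$ by

$$D_F(j,U)=\sum_{v\in U:\,\Lambda_F(v)=j}d_v,\qquad c_F(U)=\sum_{j\in F\cap U}f_j+\sum_{v\in U}c_{v\Lambda_F(v)}.$$

Both depend only on the restriction of $\Lambda_F$ to $U$. We repeatedly use that $\Lambda_F(v)\in F'\subseteq F$ implies $\Lambda_{F'}(v)=\Lambda_F(v)$.

**Lemma 3.** *If $v\in U$, then $\Lambda_F(v)\in(F\cap U)\cup\Lambda_F(\partial U)$. If $v\notin U$, then $\Lambda_F(v)\in(F\setminus U)\cup\Lambda_F(\partial U)$.*

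*Proof.* Let $j=\Lambda_F(v)$ and suppose that exactly one of $v,j$ lies in $U$. A shortest path between them contains a node $z\in\partial U$. If some $j'\in F$ were closer to $z$ than $j$, then $c_{vj'}\le c_{vz}+c_{zj'}<c_{vz}+c_{zj}=c_{vj}$, a contradiction. Hence $j=\Lambda_F(z)$. □

**Definition 3.** *A non-empty set $F$ is a* partial solution on $U$ *if $F\subseteq U\cup\Lambda_F(\partial U)$ and $D_F(j,U)\le Q_j$ for all $j\in F$. Its* state *is the restriction of $\Lambda_F$ to $\partial U$.*

*For $\rho\ge1$, a partial solution $F'$* $\rho$-dominates *$F$ if both have the same state, $c_{F'}(U)\le\rho\,c_F(U)$, and*

$$D_{F'}(j,U)\le D_F(j,U)\quad\text{for all }j\in\Lambda_F(\partial U).$$

*A family of partial solutions on $U$ is* $\rho$-representative *if every partial solution on $U$ is $\rho$-dominated by one of its members.*

The partial solutions on $V$ are exactly the feasible solutions. Domination allows an error in the cost, but none in the loads.

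### The dynamic program

A *hierarchy of width $\omega$* is a rooted tree whose vertices are labelled by non-empty subsets of $V$, with root $V$. Every set $U$ has at most two children, which are disjoint subsets of $U$ with no edge between them. We require $|\partial U|\le\omega$ and $|X(U)|\le\omega$, where $X(U)$ consists of the nodes of $U$ that lie in no child. Let $H$ be the number of layers of the hierarchy.

A tree decomposition of width $w$ can be computed in time $n^{O(w)}$ (Arnborg et al., 1987). It can be converted in polynomial time into a rooted binary decomposition of width at most $3w+2$ and depth $O(\log n)$ (Bodlaender and Hagerup, 1998). For each bag, let $U$ be the set of nodes that occur only in the subtree of this bag, and discard empty sets. Both $X(U)$ and $\partial U$ lie in the bag. We obtain a hierarchy with $\omega=3w+3$ and $H=O(\log n)$.

**Lemma 4.** *Suppose that a $\rho$-representative family $\mathcal R_i$ is given for every child $U_i$ of $U$. Let $\mathcal S$ consist of all partial solutions on $U$ of the form $Y\cup\bigcup_iF'_i$ with $F'_i\in\mathcal R_i$, $Y\subseteq V$ and $|Y|\le2\omega$. Then $\mathcal S$ is $\rho$-representative. If $U$ has no children, this holds with $\rho=1$.*

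*Proof.* Let $F$ be a partial solution on $U$. Put

$$Z=X(U)\cup\partial U,\qquad Y=\Lambda_F(Z),\qquad Y_i=\Lambda_F(\partial U_i),\qquad F_i=(F\cap U_i)\cup Y_i.$$

We have $\partial U_i\subseteq Z$ and $Z\cap U_i=\emptyset$. By Lemma 3, $\Lambda_{F_i}=\Lambda_F$ on $U_i\cup\partial U_i$, so $F_i$ is a partial solution on $U_i$. Choose $F'_i\in\mathcal R_i$ that $\rho$-dominates it, and let $F'=Y\cup\bigcup_iF'_i$. Note that $Y_i\subseteq F'_i\subseteq U_i\cup Y_i$.

For $z\in Z$, Lemma 3 gives $\Lambda_{F'_i}(z)\in Y_i\subseteq Y$. Hence $\Lambda_{F'}(z)=\Lambda_Y(z)=\Lambda_F(z)$.

Applied to $F$, Lemma 3 gives $Y\cap U_i\subseteq Y_i$. Therefore $F'\cap U_i\subseteq F'_i$ and $F'_i\cap Y=Y_i$. Applied to $F'$, it now shows that $\Lambda_{F'}=\Lambda_{F'_i}$ on $U_i$.

Consider a facility $j\in Y$. Its load on $X(U)$ is the same under $F$ and $F'$. Under $F'$, its load on $U_i$ is at most $D_F(j,U_i)$ if $j\in Y_i$, and zero otherwise. Thus $D_{F'}(j,U)\le D_F(j,U)\le Q_j$. A facility in $F'\setminus Y$ lies in exactly one set $F'_i$. Within $U$, it serves only nodes of $U_i$, so it respects its capacity.

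Finally, $F'\subseteq U\cup Y\subseteq U\cup\Lambda_F(\partial U)$, and

$$c_{F'}(U)=c_F(X(U))+\sum_ic_{F'_i}(U_i)\le\rho\,c_F(U).$$

Hence $F'$ belongs to $\mathcal S$ and $\rho$-dominates $F$. □

A *reduction with loss $\sigma$* replaces $\mathcal S$ by a family of partial solutions in which every member of $\mathcal S$ is $\sigma$-dominated. The dynamic program traverses the hierarchy bottom-up. At each set, it computes $\mathcal S$ by enumeration and applies a reduction. At the root, it returns a cheapest member of the family, or reports infeasibility if the family is empty.

By Lemma 4, its ratio is at most $\sigma^H$. If all reduced families have at most $P$ members, each enumeration checks at most $P^2(n+1)^{2\omega}$ sets, each in polynomial time.

### A pseudo-polynomial algorithm

**Theorem 3.** *The SSCFLPCA with distinct assignment costs can be solved in time $(nQ)^{O(w)}s^{O(1)}$ on graphs of treewidth $w$. On trees, it also admits an FPTAS.*

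*Proof.* For every state and every vector of loads $(D_F(j,U))_{j\in\Lambda_F(\partial U)}$, keep one cheapest member of $\mathcal S$. This reduction has loss 1 and leaves at most $(n(Q+1))^\omega$ members. The first claim follows.

A tree has a hierarchy of width one with $H\le2n$. Root the tree, and consider a node $v$ with child subtrees $T_1,\dots,T_q$, where $q\ge1$. The subtree of $v$ gets the single child $T_1\cup\dots\cup T_q$. For $i\ge2$, the set $T_1\cup\dots\cup T_i$ gets the children $T_1\cup\dots\cup T_{i-1}$ and $T_i$.

For $0<\eta\le1$, we say that two non-negative integers lie in the same *$\eta$-class* if both are zero or both have the same value of $\lfloor\log_{1+\eta}(\cdot)\rfloor$. The integers up to $2^{O(s)}$ form $O(s/\eta)$ classes.

Given $0<\varepsilon\le1$, put $\eta=\varepsilon/(4n)$. As $|\partial U|\le1$, at most one load matters for domination. For every state and every $\eta$-class of costs, keep one member that minimises this load. This leaves $O(ns/\eta)$ members and has loss $1+\eta$. The ratio is at most $(1+\eta)^{2n}\le1+\varepsilon$. □

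**Corollary 1.** *Assume P ≠ NP. On a minor-closed graph class, the SSCFLPCA with distinct assignment costs is solvable in time polynomial in $s$ and $Q$ if and only if the class has bounded treewidth.*

*Proof.* A minor-closed class of unbounded treewidth contains all planar graphs (Robertson and Seymour, 1986). The claim now follows from Theorems 2 and 3. □

### An approximation algorithm

If $|\partial U|\ge2$, several loads must be recorded, and rounding them directly can violate capacities. We instead round the amount by which a load exceeds a suitable reference value. We then compensate for the rounding by opening a cheap piece of another partial solution. The next lemma justifies this repair.

**Lemma 5.** *Let $S\subseteq U$, and let $C$ be the node set of a component of $G[U\setminus S]$. Let $F,F'$ be partial solutions on $U$ with $\Lambda_F=\Lambda_{F'}$ on $Z=S\cup\partial U$. Then $F''=F\cup(F'\cap C)$ is a partial solution on $U$ with $\Lambda_{F''}=\Lambda_F$ on $Z$, and*

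1. *$D_{F''}(j,W)\le D_F(j,W)$ for all $j\in F$ and $W\subseteq U$,*
2. *$D_{F''}(j,C)\le D_{F'}(j,C)$ for all $j\in F'$,*
3. *$c_{F''}(U)\le c_F(U)+c_{F'}(C)$.*

*Proof.* For $z\in Z$, the facility $\Lambda_F(z)$ is closest to $z$ in $F\cup F'$, and hence in $F''$. Property 1 follows from $F\subseteq F''$. Property 3 holds because assignment costs do not increase and all new facilities lie in $F'\cap C$.

Let $v\in C$. Since $\partial C\subseteq Z$, Lemma 3 gives $\Lambda_{F'}(v)\in F''$. Thus $\Lambda_{F''}(v)=j\in F'$ implies $\Lambda_{F'}(v)=j$. This proves property 2.

For $v\notin C$, Lemma 3 gives $\Lambda_{F''}(v)\in F$. Facilities in $F''\setminus F$ therefore serve only nodes of $C$, and they respect their capacities by property 2. Facilities in $F$ do so by property 1. As $F''\subseteq U\cup\Lambda_F(\partial U)$, the set $F''$ is a partial solution. □

**Lemma 6.** *Let $k\ge1$ be an integer, and let $\mathcal S$ be a family of partial solutions on a set $U$ with $|\partial U|\le\omega=3w+3$. There is a reduction with loss $(1+1/k)(1+\omega/k)$ that leaves $s^{O(wk)}$ members. Given a tree decomposition of width $w$, it can be computed in time polynomial in $|\mathcal S|$, $k$ and $s$.*

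*Proof.* We proceed in four steps.

**Step 1: Separators.** For each $F\in\mathcal S$, we compute a set $S_F\subseteq U$ of at most $(w+1)k$ nodes such that

$$c_F(C)\le c_F(U)/k\quad\text{for every component }C\text{ of }G[U\setminus S_F].\tag{2}$$

To do so, root a tree decomposition of $G[U]$ of width at most $w$. Take a lowest bag such that the undeleted nodes occurring in its subtree have total cost greater than $c_F(U)/k$. Add this bag to $S_F$, delete all these nodes, and repeat while such a bag exists. There are fewer than $k$ rounds. Every component either remains undeleted or is deleted in one round and lies below a single child of the chosen bag. This proves (2).

**Step 2: Groups and excesses.** Group the members $F$ of $\mathcal S$ by their state, the set $S_F$, the restriction of $\Lambda_F$ to $S_F$, and the $(1/k)$-class of $c_F(U)$.

Fix a group, with common separator $S$ and common set $J=\Lambda_F(\partial U)$. If $S=U$, all members have equal loads and costs, and we keep any one of them. Otherwise, for every $j\in J$ and every component $C$ of $G[U\setminus S]$, let $\mu_{jC}$ be the minimum of $D_F(j,C)$ over the group. Let $F_{jC}$ be a member attaining this minimum. Define the *excess*

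$$e_j(F)=\sum_C\big(D_F(j,C)-\mu_{jC}\big).$$

This is a sum of at most $n$ non-negative integers. Moreover, $D_F(j,U)=b_j+e_j(F)$, where $b_j=D_F(j,S)+\sum_C\mu_{jC}$ is the same for all members of the group. Split the group into subgroups according to the $(1/n)$-classes of the excesses $e_j(F)$, $j\in J$.

**Step 3: Repair.** Pick any member $F_0$ of each subgroup. For each $j\in J$, let $C_j$ be a component with the largest term in $e_j(F_0)$. We replace the subgroup by the single set

$$F^*=F_0\cup\bigcup_{j\in J}\big(F_{jC_j}\cap C_j\big).$$

Apply Lemma 5 once for each $j\in J$. It shows that $F^*$ is a partial solution with the same assignment on $S\cup\partial U$ as $F_0$. Under $F^*$, the load of $j\in J$ on any component is at most its load under $F_0$, and its load on $C_j$ is at most $\mu_{jC_j}$.

The largest term of $e_j(F_0)$ has thus been removed. For every member $F$ of the subgroup, we obtain

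$$D_{F^*}(j,U)\le b_j+\left(1-\tfrac1n\right)e_j(F_0)\le b_j+\left(1-\tfrac1n\right)\left(1+\tfrac1n\right)e_j(F)\le D_F(j,U).$$

All members of the group have cost at most $(1+1/k)c_F(U)$. By Lemma 5 and (2),

$$c_{F^*}(U)\le c_{F_0}(U)+\frac1k\sum_{j\in J}c_{F_{jC_j}}(U)\le\left(1+\frac1k\right)\left(1+\frac\omega k\right)c_F(U).$$

Hence $F^*$ dominates the whole subgroup with the claimed loss.

**Step 4: Counting.** There are at most $n^\omega$ states and at most $(n^2+1)^{(w+1)k}$ choices of a separator with its assignment. There are $O(sk)$ cost classes, and $O(sn)$ classes for each of at most $\omega$ excesses. The number of subgroups is therefore $s^{O(wk)}$. Only non-empty subgroups are processed, which gives the running time. □

We can now state the counterpart of Theorem 1.

**Theorem 4.** *For every integer $k\ge1$, the SSCFLPCA with distinct assignment costs on graphs of treewidth $w$ has an algorithm with ratio $n^{O(w/k)}$ and running time $s^{O(wk)}$. In particular,*

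1. *ratio $1+\varepsilon$ is achievable in time $s^{O(w^2\log n/\varepsilon)}$ for $0<\varepsilon\le1$;*
2. *ratio $2^{\log^\alpha n}$ is achievable in time $s^{O(w^2\log^{1-\alpha}n)}$ for $0\le\alpha\le1$;*
3. *ratio $n^\varepsilon$ is achievable in polynomial time for fixed $w$ and $\varepsilon>0$.*

*Proof.* Run the dynamic program with the reduction of Lemma 6. The running time is $s^{O(wk)}$. Since $H=O(\log n)$, the ratio is at most

$$\big((1+1/k)(1+\omega/k)\big)^H\le\exp\big((3w+4)H/k\big)=n^{O(w/k)}.$$

For the three special cases, choose $k$ of order $w\log n/\varepsilon$, $w\log^{1-\alpha}n$ and $w/\varepsilon$, respectively. □

Together, Theorems 1 and 4 locate a threshold at $\alpha+\beta=1$. On this line, ratio $2^{\log^\alpha s}$ is achievable in time $s^{O(\log^\beta s)}$ for every constant treewidth. Below it, ETH rules this out for some constant treewidth.

## 6 SSCFLPCA with unit demands and lower bounds

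We now allow ties and edges of length zero, but assume that all demands are one. In addition, every open facility $j$ must serve at least $\ell_j$ customers, where $\ell_j\in\mathbb N_0$ is part of the input.

**Theorem 5.** *The SSCFLPCA with unit demands and lower bounds can be solved in time $n^{O(w)}s^{O(1)}$ on graphs of treewidth $w$.*

*Proof.* We describe a solution by distance labels and a flow. A *configuration* assigns to every node $v$ values $y_v\in\{0,1\}$, $q_v\in\{0,\dots,n\}$ and $\pi_v\in\{c_{vj}:j\in V\}$. It assigns to every edge an integer flow $x_{uv}=-x_{vu}\in[-n,n]$. We require the following.

1. If $y_v=0$, then $q_v=0$. If $y_v=1$, then $\pi_v=0$ and $\ell_v\le q_v\le Q_v$.
2. Every edge satisfies $|\pi_u-\pi_v|\le\operatorname{len}(uv)$. If $x_{uv}>0$, then $\pi_u=\pi_v+\operatorname{len}(uv)$.
3. Every node satisfies $\sum_{u:\,uv\in E}x_{vu}=1-q_v$.

The cost of a configuration is $\sum_v(f_vy_v+\pi_v)$.

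Given a feasible solution, let $y$ indicate the open facilities, let $q$ give their loads, and let $\pi_v=c_{v\Lambda(v)}$. Route every customer along a shortest path to their facility, and let $x$ be the net flow. Along each such path, $\pi$ drops by exactly the length of each edge. We obtain a configuration of the same cost.

Conversely, consider a configuration and open the nodes with $y_j=1$. By condition 3, the flow decomposes into cycles and $n$ paths, which may be trivial. One path starts at each node, and exactly $q_j$ paths end at $j$. Assign each customer $v$ to the end $j$ of their path. By conditions 1 and 2, facility $j$ is open, the path has length $\pi_v$, and $\pi_v\le c_{vj'}$ for every open facility $j'$. Hence $j$ is a closest open facility and $c_{vj}=\pi_v$. The solution is feasible and has the same cost.

A cheapest configuration is found by dynamic programming on a nice tree decomposition in which every edge is introduced once (Cygan et al., 2015, Section 7.3). For each node $v$ of a bag, a state stores $y_v$, $q_v$, $\pi_v$ and the net outflow on the edges introduced so far. This outflow lies in $[-n^2,n^2]$, so there are $n^{O(w)}$ states.

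When an edge is introduced, we try all flow values that satisfy condition 2. When a node is forgotten, we check conditions 1 and 3 and add its cost. At a join, we combine states that agree on $y,q,\pi$ and add their outflows and costs. Each step takes $n^{O(w)}$ arithmetic operations. □

Büsing, Gersing and Wrede (2024, Corollary 4) state that the unit-demand problem is weakly NP-hard on stars. Their reduction builds a star with $B$ nodes from a knapsack bound $B$ encoded in binary, so it is not polynomial when all nodes are listed explicitly. For this encoding, Theorem 5 shows that the problem is polynomially solvable.

## 7 Conclusion

We have extended the known algorithms for the SSCFLPCA from stars to graphs of bounded treewidth. On these graphs,

- instances with distinct assignment costs can be solved in pseudo-polynomial time and have a quasi-polynomial approximation scheme;
- for such instances, ETH makes our trade-off between time and ratio tight up to an arbitrarily small loss in the exponent of $\log s$, once the treewidth is a sufficiently large constant;
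- instances with unit demands can be solved in polynomial time, even with ties and lower bounds.

Two questions remain for distinct assignment costs. First, we do not know the least treewidth at which a constant ratio is impossible in polynomial time. Assuming FPT ≠ W[1], it lies between 2 and 11. Second, the loss $\delta$ in Theorem 1 tends to zero only as the treewidth grows. A slightly better trade-off may therefore exist for each fixed treewidth.
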